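\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diam}{\operatorname{diam}}

\title{Smoothness-Adaptive Contextual Pricing\\ without Self-Similarity or Unimodality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic pricing with $\beta$-H\"older demand has minimax regret $T^{(\beta+1)/(2\beta+1)}$, and this rate cannot be attained when $\beta$ is unknown. Existing work assumes self-similarity in order to adapt, and unimodal revenue in order to learn faster. We show that one continuously distributed customer feature replaces both assumptions. With such a feature and revenue of any shape, the minimax exponent is $\frac{\beta+1}{2\beta+1}$ for $\beta\le2$, $\frac{\beta+1}{3\beta-1}$ for $2\le\beta\le3$, and $\frac12$ for $\beta\ge3$. One policy attains these rates, up to logarithmic factors, knowing neither the smoothness level nor the H\"older constant. This holds for all $\beta\ge1$ in the additive demand model and all $\beta\ge3/2$ in the linear valuation model. For $\beta\ge2$, the same policy is also optimal under strong unimodality without any continuous feature. The policy selects its resolution by auditing a few randomly chosen market segments.
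\end{abstract}

\section{Introduction}

A seller who learns demand while setting prices must decide how finely to search the price range. The right resolution depends on the smoothness $\beta$ of the demand curve. When $\beta$ is known, the optimal regret over $T$ periods has order $T^{(\beta+1)/(2\beta+1)}$, with or without contexts \cite{WCS,BSW,GZMZ}. When it is unknown, no policy attains this rate at all smoothness levels \cite{LC,YJ}.

Gong and Zhang \cite{GZ} study how much of this prior knowledge can be dropped. They remove the H\"older constant, and they estimate $\beta$ under self-similarity, which requires demand to be as rough as its smoothness class allows. A separate line of work obtains faster rates for known $\beta$ by assuming that revenue has a single well-curved peak \cite{FHLXZ,CDFW}. Gong et al.\ \cite{GZMZ} list adaptation to smoothness and adaptation to revenue shape as two open directions.

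In the standard hard instances all customers are alike, and a whole interval of prices is nearly optimal for each of them. If customers differ in a continuous feature, this can happen only to a few customers, whatever the demand curve. We call this property \emph{isolation}. It makes adaptation possible, and a continuous feature also improves the optimal rate. The minimax exponents of $T$ are as follows.

\begin{center}
\begin{tabular}{lcccc}
\toprule
Condition & $1\le\beta\le2$ & $2\le\beta\le3$ & $\beta\ge3$ & Adaptation to $\beta$\\
\midrule
None (earlier work) & $\frac{\beta+1}{2\beta+1}$ & $\frac{\beta+1}{2\beta+1}$ & $\frac{\beta+1}{2\beta+1}$ & impossible\\[3pt]
Isolation: $\rho_{\rm iso}(\beta)$ & $\frac{\beta+1}{2\beta+1}$ & $\frac{2\beta-1}{4\beta-3}$ & $\frac{2\beta-1}{4\beta-3}$ & Theorem \ref{thm:iso}\\[3pt]
Continuous effect: $\rho_{\rm con}(\beta)$ & $\frac{\beta+1}{2\beta+1}$ & $\frac{\beta+1}{3\beta-1}$ & $\frac12$ & Theorem \ref{thm:con}\\
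\bottomrule
\end{tabular}
\end{center}

The paper makes four contributions.
\begin{itemize}
\item Adaptation without self-similarity: One policy, given no smoothness, curvature or density parameter, attains the last two rows. It covers the additive model of \cite{BSW,GZ} for $\beta\ge1$ and the linear valuation model for $\beta\ge3/2$.
\item Faster rates without shape restrictions: One continuous feature and three bounded derivatives give $\tO(\sqrt T)$ regret, even when revenue has many peaks or flat pieces.
\item Matching lower bounds: Both rows are optimal in both models, even for a seller who knows the parameters of the class.
\item Shape adaptivity: For any nominated level $\beta_0$ in the above ranges, a variant keeps the unrestricted minimax rate at $\beta_0$ and attains the last two rows for all $\beta\ge\beta_0$.
\end{itemize}

\subsection{Related work}

\textbf{Nonparametric dynamic pricing.}
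Wang, Chen and Simchi-Levi \cite{WCS} determine the rate for multimodal revenue, and Bu, Simchi-Levi and Wang \cite{BSW} add a linear contextual effect. The cost of unknown smoothness is studied in \cite{LC,Had}. The adaptive pricing policies of \cite{YJ,GZ} need self-similarity and an upper bound on $\beta$.

\textbf{Contextual dynamic pricing.}
In the valuation model, the unrestricted rate is due to \cite{GZMZ}. Under strong unimodality, Wang and Chen \cite{WC} obtain the exponent $3/5$ for $\beta=2$. Fan et al.\ \cite{FHLXZ} obtain $\frac{2\beta-1}{4\beta-3}$ for known $\beta\ge2$, with a matching lower bound. Chai et al.\ \cite{CDFW} show that diverse features provide free exploration. They obtain $\max\{\frac12,\frac3{2\beta+1}\}$ for known $\beta\ge2$, assuming a strongly increasing virtual valuation, two-sided density bounds and a regular conditional mean of the features.

\textbf{Contextual bandit and estimation tools.}
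We use layered elimination \cite{Auer,GZ}, a uniform-price pilot \cite{FGY}, and a first-order correction of the pilot error \cite{GZMZ}. Our estimators are minimax linear estimators \cite{Don}, and our counting argument uses barycentric spanners \cite{AK}. The audit is a subsampled form of Lepski's method \cite{Lep}. It is related to subsampling of arms \cite{Had} and to misspecification tests \cite{FKL}. That a random linear term isolates an optimum is the idea behind the isolation lemmas of \cite{MVV,BV}. The benefit of diverse contexts in parametric bandits appears in \cite{Kan,BBK}.

\textbf{Notations.}
Let $\Lambda=\lceil\ln T\rceil$. The letters $C,c$ denote positive constants that depend only on the parameters $\beta,L,d,\lambda,M,D$ below. We may assume that $T$ exceeds such a constant. Both $X\lesssim Y$ and $X=\tO(Y)$ mean that $X$ is at most $CY$ times an absolute power of $\Lambda$, while $X\asymp Y$ means $cY\le X\le CY$. An event holds \emph{w.h.p.}\ if it fails with probability $\tO(T^{-4})$; we intersect only $\tO(T)$ such events. Norms are Euclidean, and $\osc_A h=\max_Ah-\min_Ah$.

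\section{Basic Setting}

In period $t=1,\dots,T$ the seller observes a context $x_t$, posts a price $p_t\in[0,1]$, and observes a demand $y_t\in[0,1]$. Given the past and $(x_t,p_t)$, the law of $y_t$ depends only on $(x_t,p_t)$. Contexts are i.i.d.\ from an unknown law $\cP$ on the unit ball of $\mathbb R^d$, with covariance matrix at least $\lambda I$ for some $\lambda>0$. We consider only contexts in the support of $\cP$, and \emph{mass} means $\cP$-probability.

Demand depends on $x$ through the index $u=\mu^\top x$, where $\|\mu\|\le1$. We study two models. The seller knows which one applies, but knows neither $\mu$ nor $f$.
\begin{itemize}
\item \emph{Additive model} ($\iota=0$): $\E[y\mid x,p]=f(p)+u$.
\item \emph{Valuation model} ($\iota=1$): $y=\mathbf 1\{u+\xi\ge p\}$, where $\xi$ is independent noise and $u+\xi\in[0,1]$. Here $f(a)=\mathbb P(\xi\ge a)$, so $\E[y\mid x,p]=f(p-u)$.
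\end{itemize}
Let $rev(p,x)=p\,\E[y\mid x,p]$. The \emph{gap} of $p$ is $\max_{p'\in[0,1]}rev(p',x)-rev(p,x)$, and $p$ is \emph{$\epsilon$-optimal} if its gap is at most $\epsilon$. The regret $Reg(T)$ is the sum of the gaps of the posted prices.

\begin{assumption}[Smoothness]\label{a:smooth}
For some $\beta\ge1$ and $L\ge1$, the function $f:\mathbb R\to\mathbb R$ and its derivatives up to order $\varpi=\lceil\beta\rceil-1$ are bounded by $L$, and $|f^{(\varpi)}(a)-f^{(\varpi)}(a')|\le L|a-a'|^{\beta-\varpi}$.
\end{assumption}

This assumption is always in force. We combine it with one of the next two.

\begin{assumption}[Isolation]\label{a:iso}
For all $\epsilon,\ell>0$, the contexts that have two $\epsilon$-optimal prices at distance at least $\ell$ have mass at most $M\epsilon/\ell^2$.
\end{assumption}

Suppose every gap is at least $c(p-p^*(x))^2$, where $p^*(x)$ is the optimal price. Then isolation holds with $M=4/c$, for any context law. This covers strong unimodality \cite{WC,FHLXZ} and the strongly concave rewards of \cite{GZ}.

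\begin{assumption}[Continuous effect]\label{a:con}
There is a vector $v$ with $\mu^\top v=1$ and $\|v\|\le D$ such that, for all Borel sets $E$,
\[
\cP(E)\le D\sup_{x_0}\operatorname{Leb}\{t\in\mathbb R:x_0+tv\in E\}.
\]
\end{assumption}

This holds if $\mu\ne0$ and $x$ has a bounded density. It also holds if one feature with a nonzero coefficient has a bounded conditional density given the others, which may be discrete. It places no restriction on $f$ and no lower bound on any density. Lemma \ref{l:isolation} shows that it implies isolation.

\section{Audited Dynamic Pricing}

\subsection{Algorithm design}

The policy eliminates prices in layers. In each layer it tries a coarse bandwidth on the whole population and checks the result against finer bandwidths on a few random segments. It refines the bandwidth only when a check fails.

\textbf{Initialization.}
Post uniform prices for $\lceil\sqrt T\rceil$ periods. In both models $\E[y\mid x]$ is then a constant plus $\mu^\top x$. Let $\hat\mu$ be the least squares slope, projected on the unit ball, and let $\hat u=\hat\mu^\top x$. Hoeffding's inequality for the empirical moments gives
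\[
\|\hat\mu-\mu\|\le\delta:=\Lambda T^{-1/4}\quad\text{w.h.p.}
\]
We condition on such a $\hat\mu$.

The \emph{actions} are the multiples of $1/T$ in $[0,1]$ if $\iota=0$, and in $[-1,2]$ if $\iota=1$. Action $a$ stands for the price $p=a+\iota\hat u$. In the valuation model we may allow any real price, because clipping it to $[0,1]$ gives the same demand and no less revenue. The \emph{response} $Y=y-(1-\iota)\hat u$ has mean
\[
m(x,a)=\begin{cases}f(a)+(\mu-\hat\mu)^\top x,&\iota=0,\\ f(a+(\hat\mu-\mu)^\top x),&\iota=1.\end{cases}
\]
The expected revenue is $r(x,a)=p\,(m(x,a)+(1-\iota)\hat u)$.

\textbf{Classes, markets and bins.}
Time is divided into stages indexed by $n=1,2,4,\dots$. Each stage has layers of precision $\epsilon=1,\frac12,\frac14,\dots$, with $\epsilon\ge T^{-1/2}$. Every context has a set $A(x)$ of active actions, which can be computed from the stored data when $x$ arrives. A context is \emph{live} until the algorithm gives up on it for the current stage.

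At the start of a layer, a live context is put in \emph{class} $\ell$, the smallest power of two with $\ell\ge\max\{\diam A(x),\sqrt\epsilon\}$. A \emph{bandwidth} is a power of two $b\in[1/T,1]$. Define
\[
\zeta=\frac\epsilon\ell\le\sqrt\epsilon,\qquad \tau=\frac{\epsilon}{\Lambda^4},\qquad z=\frac{\tau}{\min(b,\ell)},\qquad \gamma=\min\Big(1,\frac\ell b\Big),\qquad H=\max(b,\ell).
\]
\emph{Market} $i$ consists of the members of the class with $\min A(x)\in[iH,(i+1)H)$. Their active actions lie in $[iH,(i+2)H)$. We cut this interval into $H/b$ \emph{bins} of length $2b$, which belong to this market alone. A class has $O(1/b)$ bins in total.

\textbf{Local estimation.}
Let $J$ be a bin with left endpoint $a_J$, and write $\bar x=(1,x)$. Let $\cF$ be the set of functions
\[
e(x,a)=P(a)+\varphi(a)^\top\bar x+e_1(x,a),\qquad a\in J,
\]
with the following properties:
\begin{itemize}
\item $P$ is a polynomial of degree at most $\Lambda$ in $(a-a_J)/(2b)$, with coefficients in $[-T,T]$;
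\item $\varphi:J\to\mathbb R^{d+1}$ is $z$-Lipschitz and $\|\varphi\|\le z$;
\item $|e_1|\le\tau$.
\end{itemize}
Let $\cF^\circ$ be the subset with $e_1=0$. The \emph{queries} of a context $x$ in a bin $J$ of its market are the functionals
\[
Q_{a,a'}e=e(x,a)-e(x,a'),\qquad Q_ae=\gamma\,e(x,a),\qquad a,a'\in A(x)\cap J .
\]
For a dataset $\cD=\{(x_i,a_i,Y_i)\}$, put $\|e\|_\cD^2=\sum_ie(x_i,a_i)^2$. The \emph{uncertainty} of a query is
\begin{equation}\label{e:dual}
\max\{Qe:e\in\cF,\ \|e\|_\cD\le1\}=\min_\omega\Big\{\|\omega\|+\max_{e\in\cF}\Big|Qe-\sum_i\omega_ie(x_i,a_i)\Big|\Big\}.
\end{equation}
The equality is Lemma \ref{l:facts}(i). The estimate is $\hat Q=\sum_i\omega_iY_i$, with minimizing weights. A query is \emph{resolved} if its uncertainty is at most $\epsilon/\Lambda$. A context is resolved if all its queries are. Adding data never increases uncertainty.

For a resolved context and $a\in A(x)\cap J$, let $a_0=\min(A(x)\cap J)$ and define the \emph{score}
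\[
\hat r(x,a)=p\,\big(\gamma^{-1}\hat Q_{a_0}+\hat Q_{a,a_0}+(1-\iota)\hat u\big).
\]
The \emph{error} of the scores at $x$ is $\osc_{A(x)}(\hat r-r)$.

\textbf{Runs.}
A \emph{run} at bandwidth $b$ on a set of markets starts with empty datasets and lasts $n$ periods. If the arriving context lies in one of these markets and is unresolved, the run \emph{explores}. It takes the first unresolved query in a fixed order, plays one of that query's actions uniformly at random, and records the result in that query's bin. Otherwise it plays the default policy $\pi$. The run resolves and scores contexts using its final datasets. A \emph{full run} uses all markets of the class.

\medskip
\noindent\textbf{Algorithm 1 (Audited Dynamic Pricing).}
Run the initialization and let $\pi$ be arbitrary. For $n=1,2,4,\dots$:
\begin{enumerate}
\item Make every context live, with all actions active.
\item For each layer $\epsilon$ in decreasing order, and each class $\ell$:
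\begin{enumerate}
\item For $b=1,\frac12,\frac14,\dots$, until a bandwidth is accepted:
\begin{itemize}
\item Make a full run at bandwidth $b$, with scores $\hat r$.
\item For each bandwidth $b'<b$, make an \emph{audit}. Play $\pi$ for $n$ periods and keep the first
\[
k(b')=\big\lfloor\sqrt T\,\epsilon\, b'/\max(b',\ell)\big\rfloor
\]
members of the class that arrive, or all of them if there are fewer. Then make a run at bandwidth $b'$ on their markets, with scores $\hat r'$.
\item Accept $b$ unless some kept context is resolved by both the full run and its audit, and has $\osc_{A(x)}(\hat r-\hat r')>\epsilon/2$.
\end{itemize}
\item Members left unresolved by the accepted run stop being live and keep their active sets. Every other member keeps only the actions with $\hat r(x,a)\ge\max_{A(x)}\hat r-\epsilon$.
\end{enumerate}
\item Set $\pi(x)=\min A(x)$.
\end{enumerate}
A stage lasts $O(n\Lambda^4)$ periods, and every stage that starts has $n\le T$. In the analysis we let the last stage finish, which can only increase the regret.

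\subsection{Regret analysis}

Call a context \emph{sound} if it is live and, in each earlier layer of the stage, the error of its accepted scores was at most the precision of that layer. A sound context retains its best action, which is $C/T$-optimal. After layer $2\epsilon$, its active actions are within $4\epsilon$ of that action in revenue. Hence
\begin{equation}\label{e:sound}
\text{at layer $\epsilon$, every active action of a sound context is $5\epsilon$-optimal.}
\end{equation}
For $\epsilon=1$ this is trivial. A context is \emph{lost} at layer $\epsilon$ if it is sound before the layer and not after it. Active sets only shrink, so its actions stay $5\epsilon$-optimal for the rest of the stage. Let $Z_\epsilon$ be the mass lost at layer $\epsilon$.

Fix a stage, a layer and a class, and condition on the past. Let $g$ be the mass of the sound members of the class, and $w$ the mass of its other members. Let $b^*$ be the largest bandwidth with
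\[
C_0b^{\beta-1}\min(b,\ell)\le\tau,
\]
where $C_0$ is a large constant. Then
\begin{equation}\label{e:bstar}
b^*\gtrsim\epsilon^{1/\beta},\qquad\text{and}\qquad b^*\gtrsim\zeta^{1/(\beta-1)}\ \text{ if }\beta\ge2 .
\end{equation}
Let $\alpha=2$ in the additive model and $\alpha=\min(\beta,2)$ in the valuation model. We first show that bandwidths up to $b^*$ are accurate.

\begin{lemma}\label{l:accuracy}
Let $\zeta^2\ge\Lambda^{12}T^{-\alpha/4}$ and $b\le b^*$. W.h.p., the contexts that a full run at bandwidth $b$ resolves with error above $\epsilon/4$ have mass at most $T^{-5}$.
\end{lemma}

Next we count explorations. Put $\tau_1=\Lambda\tau/32$. For $e\in\cF^\circ$, consider the sound contexts that have a query $Q$ in bin $J$ with $|Qe|\ge\tau_1$, although $|e(x,a)|\le2s$ at each action $a$ of $Q$. At these contexts $e$ matters for the decision but is hard to see. Let $\nu_J(s)$ be the supremum of their mass over $e\in\cF^\circ$.

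\begin{lemma}\label{l:count}
Fix any bandwidth, a bin $J$ and $s\in[2\tau,\sqrt\epsilon]$. W.h.p., a run records $\tO(s^{-2}+n\nu_J(s))$ explorations of sound contexts in $J$.
\end{lemma}

Since $\tau_1>8\tau$, we have $\nu_J(2\tau)=0$. So every bin receives $\tO(\epsilon^{-2})$ such explorations. Call $W\ge1$ a \emph{cost bound} for the class if, for every $b\ge b^*$, a full run w.h.p.\ makes $\tO(W/\epsilon)$ explorations of sound contexts. Then
\begin{equation}\label{e:W}
W=\frac1{b^*\epsilon}\quad\text{is always a cost bound.}
\end{equation}
The accepted bandwidth may be coarser than $b^*$. The audit limits the resulting damage.

\begin{lemma}\label{l:audit}
Let $\zeta^2\ge\Lambda^{12}T^{-\alpha/4}$ and let $W$ be a cost bound. W.h.p., the accepted bandwidth is at least $b^*$, and the mass lost in the class is at most
\[
\tO\Big(\frac W{n\epsilon}\Big)+4\chi g+\frac w4,\qquad\text{where}\quad\chi=\frac{C\Lambda\max(1,\ell/b^*)}{\sqrt T\,\epsilon}.
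\]
\end{lemma}

Summing over classes, layers and stages gives a general bound.

\begin{proposition}\label{p:master}
Let $\bar R\ge T^{1-\alpha/4}$. Suppose that
\begin{itemize}
\item[(a)] w.h.p., every class satisfies $n\epsilon g\lesssim n\zeta^2+\bar R$;
\item[(b)] every class with $T\zeta^2>\Lambda^{12}\bar R$ has a cost bound $W$ with $W+\sqrt T\zeta/b^*\lesssim\bar R$.
\end{itemize}
Then w.h.p.\ $\sum_\epsilon n\epsilon Z_\epsilon\lesssim\bar R$ in every stage, and $\E[Reg(T)]\lesssim\bar R$.
\end{proposition}

Isolation supplies condition (a), and (\ref{e:W}) supplies condition (b).

\begin{theorem}\label{thm:iso}
Under Assumptions \ref{a:smooth} and \ref{a:iso}, Algorithm 1 satisfies
\[
\E[Reg(T)]=\tO\big(T^{\rho_{\rm iso}(\beta)}+T^{1-\alpha/4}\big),\qquad
\rho_{\rm iso}(\beta)=\begin{cases}\frac{\beta+1}{2\beta+1},&1\le\beta\le2,\\[2pt] \frac{2\beta-1}{4\beta-3},&\beta\ge2.\end{cases}
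\]
The first term dominates for all $\beta\ge1$ in the additive model, and for all $\beta\ge3/2$ in the valuation model.
\end{theorem}

\textbf{Comparison to existing works.}
For $\beta\ge2$ this is the exponent of \cite{FHLXZ}. Here it is attained without knowing $\beta$, $L$ or the curvature, and isolation allows multimodal revenue. On the other hand, \cite{FHLXZ} allows arbitrary context sequences and tracks the dependence on $d$.

\section{Continuous Contextual Effect}

Call $a=p-\iota u$ the \emph{net price}. An action and its net price differ by at most $\delta$. In both models the revenue equals
\[
R(u,a)=af(a)+u\,q(a),\qquad q(a)=a\ \text{ if }\iota=0,\qquad q(a)=f(a)\ \text{ if }\iota=1 .
\]
The index thus tilts a fixed curve, and two distant prices can be nearly tied only for a short range of tilts.

\begin{lemma}\label{l:isolation}
Consider indices in the support of $u$.
\begin{itemize}
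\item[(i)] Let $\ell\le4$ and let $I$ be an interval with $|I|\ge\ell$. The indices that have two $\epsilon$-optimal net prices in $I$ at distance at least $\ell$ have Lebesgue measure at most $C|I|\epsilon/\ell^2$. Hence Assumption \ref{a:con} implies Assumption \ref{a:iso} with $M=CD$.
\item[(ii)] Let $\beta\ge2$, and let $a_i$ be an $\epsilon$-optimal net price for $u_i$, $i=1,2$. If $\iota=0$, assume $a_i\in[\sqrt\epsilon,1-\sqrt\epsilon]$. Then $|u_1-u_2|\le C(|a_1-a_2|+\sqrt\epsilon)$.
\end{itemize}
\end{lemma}

A continuous effect has a second benefit. Different customers are offered different prices, so their purchases reveal the slope of demand. The next lemma quantifies this. Call a bin \emph{interior} if $\iota=1$, or if its distance from $\{0,1\}$ is at least $3\sqrt\epsilon$.

\begin{lemma}\label{l:spread}
Let Assumption \ref{a:con} hold, with $\beta\ge2$ and $\delta\le\ell\le b$. For every interior bin $J$ and every $s\in[2\tau,2\tau b/\ell]$, we have $\nu_J(s)\lesssim s/\ell$.
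\end{lemma}

Inserting this in Lemma \ref{l:count} improves the cost bound and yields our main result. The algorithm is unchanged.

\begin{theorem}\label{thm:con}
Under Assumptions \ref{a:smooth} and \ref{a:con}, Algorithm 1 satisfies
\[
\E[Reg(T)]=\tO\big(T^{\rho_{\rm con}(\beta)}+T^{1-\alpha/4}\big),\qquad
\rho_{\rm con}(\beta)=\begin{cases}\frac{\beta+1}{2\beta+1},&1\le\beta\le2,\\[2pt] \frac{\beta+1}{3\beta-1},&2\le\beta\le3,\\[2pt] \frac12,&\beta\ge3.\end{cases}
\]
The first term dominates for all $\beta\ge1$ in the additive model, and for all $\beta\ge3/2$ in the valuation model.
\end{theorem}

\textbf{Lower bound.}
Neither exponent can be improved by knowing the parameters.

\begin{theorem}\label{thm:lower}
Fix either model, $\beta\ge1$ and $d\ge1$. There are constants $L,M,D,\lambda$ such that every policy has worst-case expected regret at least $cT^{\rho_{\rm con}(\beta)}$ under Assumptions \ref{a:smooth} and \ref{a:con}, and at least $cT^{\rho_{\rm iso}(\beta)}$ under Assumptions \ref{a:smooth} and \ref{a:iso}.
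\end{theorem}

The exponent $\frac{\beta+1}{3\beta-1}$ comes from revenue curves with a nearly flat piece. Bumps of width $b$ and height $b^\beta$ create competing peaks when the curvature is about $b^{\beta-2}$. Such a piece is optimal only for a fraction $b^{\beta-2}$ of the customers, which is why the problem becomes easier beyond $\beta=2$.

\textbf{Comparison to existing works.}
For every $\beta>2$, Theorem \ref{thm:con} is polynomially faster than the bounds of \cite{BSW,GZ,GZMZ}, and also faster than the strongly unimodal bound of \cite{FHLXZ}. There is no conflict with the lower bounds of \cite{GZMZ,FHLXZ}, which use constant or finitely supported contexts. For $\beta\ge3$ we match the $\sqrt T$ rate of \cite{CDFW} without its shape condition, lower density bound or conditional mean condition. For $2<\beta<3$ the rate of \cite{CDFW} is faster than ours. Our hard instances have a uniform index, so that rate does require a shape condition.

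\section{Discussion}

\textbf{Shape adaptivity.}
A failure of isolation shows up as a large class of customers with wide active sets. The seller can therefore guard against it.

\begin{corollary}\label{c:shape}
Fix $\beta_0\ge1$, with $\beta_0\ge3/2$ in the valuation model. Let $R_0=T^{(\beta_0+1)/(2\beta_0+1)}$, and fix any fallback policy. There is a policy with the following two properties on instances with $\beta\ge\beta_0$.
\begin{itemize}
\item[(i)] Its expected regret is at most $\tO(R_0)$ plus that of the fallback.
\item[(ii)] It satisfies the bounds of Theorems \ref{thm:iso} and \ref{thm:con} whenever their assumptions hold.
\end{itemize}
\end{corollary}

With the policies of \cite{BSW,GZMZ} as fallbacks, on the classes they cover, this gives the best-of-both-worlds guarantee asked for in \cite{GZMZ}, in our i.i.d.\ setting.

\textbf{Limitations.}
In the valuation model with $1\le\beta<3/2$, our bound is $\tO(T^{1-\beta/4})$ and does not match the lower bound. There the pilot error exceeds the bandwidth that is needed. We treat $d$ as fixed and have not optimized constants or logarithmic factors. The results concern rates, and the thresholds of Algorithm 1 are too conservative for direct use at moderate $T$.

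\section{Conclusion}

One continuous customer feature is enough to price at the minimax rate without knowing the smoothness of demand. That rate reaches $\sqrt T$ at three derivatives, whatever the shape of revenue. The main remaining questions are adaptation in the valuation model for $\beta<3/2$, the optimal dependence on $d$, and contexts that are not i.i.d.

\begin{thebibliography}{99}\small
\bibitem{Auer} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 2002.
\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem{BBK} H. Bastani, M. Bayati and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. \emph{Management Science}, 2021.
\bibitem{BV} R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 2006.
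\bibitem{BR} J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. \emph{Operations Research}, 2012.
\bibitem{BSW} J. Bu, D. Simchi-Levi and C. Wang. Context-based dynamic pricing with partially linear demand model. \emph{NeurIPS}, 2022.
\bibitem{CDFW} J. Chai, Y. Duan, J. Fan and K. Wang. Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207, 2026.
\bibitem{Don} D. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 1994.
\bibitem{FGY} J. Fan, Y. Guo and M. Yu. Policy optimization using semiparametric models for dynamic pricing. \emph{JASA}, 2024.
\bibitem{FHLXZ} Y. Fan, Y. Han, J. Lv, X. Xu and Z. Zhou. Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411, 2026.
\bibitem{FKL} D. Foster, A. Krishnamurthy and H. Luo. Model selection for contextual bandits. \emph{NeurIPS}, 2019.
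\bibitem{GZ} X. Gong and J. Zhang. Parameter-adaptive dynamic pricing. arXiv:2503.00929, 2025.
\bibitem{GZMZ} X. Gong, Z. Zhang, Z. Miao and J. Zhang. Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142, 2026.
\bibitem{Had} H. Hadiji. Polynomial cost of adaptation for X-armed bandits. \emph{NeurIPS}, 2019.
\bibitem{Kan} S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. \emph{NeurIPS}, 2018.
\bibitem{Lep} O. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 1990.
\bibitem{LC} A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. \emph{COLT}, 2018.
\bibitem{MVV} K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 1987.
\bibitem{WC} Y. Wang and B. Chen. Tight regret bounds in contextual pricing with semi-parametric demand learning. Preprint, 2025.
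\bibitem{WCS} Y. Wang, B. Chen and D. Simchi-Levi. Multimodal dynamic pricing. \emph{Management Science}, 2021.
\bibitem{YJ} Z. Ye and H. Jiang. Smoothness-adaptive dynamic pricing with nonparametric demand learning. \emph{AISTATS}, 2024.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proofs under isolation}

\begin{proof}[Proof of Lemma \ref{l:accuracy}]
Since $\epsilon\ge\zeta^2$, we have $\tau\ge\Lambda\delta^\alpha$. We claim that
\begin{equation}\label{e:z}
z\ge C_0\max(b^{\beta-1},\delta^{\alpha-1}).
\end{equation}
The first bound follows from $b\le b^*$. If $\alpha=2$, then $z\ge\zeta/\Lambda^4\ge\Lambda\delta$. Now let $\alpha=\beta<2$. If $b\ge\delta$, the second bound follows from the first. If $b<\delta$, then $z\ge\tau/\delta\ge\Lambda\delta^{\alpha-1}$.

Next we show that $m\in\cF$ in every bin. Let $P$ be the Taylor polynomial of $f$ of degree $\varpi$ at $a_J$. On $J$, the remainder $f-P$ has supremum and Lipschitz constant at most $Cb^{\beta-1}$. In the additive model, take $\varphi=(f-P,\ \mu-\hat\mu)$ and $e_1=0$.

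In the valuation model, let $f_\delta(a)=(f(a+\delta)-f(a))/\delta$. This function is bounded by $L$ and is $C\delta^{\alpha-2}$-Lipschitz. Moreover,
\[
|f(a+\Delta)-f(a)-\Delta f_\delta(a)|\le C\delta^\alpha\le\tau\qquad\text{for }|\Delta|\le\delta .
\]
Take $\varphi=(f-P,\ f_\delta\cdot(\hat\mu-\mu))$ and let $e_1$ be the rest. In both models, (\ref{e:z}) gives $m\in\cF$ when $C_0$ is large enough.

The recorded pairs $(x_i,a_i)$ and the weights depend on the contexts and coin flips of the run, but not on its responses. Condition on these contexts and flips. The responses are then independent, each with range of length one. Fix $x$, which has $O(T^2)$ queries. If $x$ is resolved, then (\ref{e:dual}) and Hoeffding's inequality give
\[
|\hat Q-Qm|\le\eta_0:=C\epsilon/\sqrt\Lambda
\]
for all its queries, with probability at least $1-T^{-10}$.

Recall that $|p|\le3$. If $b\le\ell$, then $\gamma=1$ and $|\hat r-r|\le6\eta_0$. If $b>\ell$, the market has one bin. The error of $\gamma^{-1}\hat Q_{a_0}$ is then common to all actions, and $p$ varies by at most $\ell$. So $\osc_{A(x)}(\hat r-r)\le\ell\eta_0/\gamma+6\eta_0\le7\eta_0$. In both cases the error is at most $\epsilon/4$. Fubini's theorem and Markov's inequality finish the proof.
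\end{proof}

\begin{proof}[Proof of Lemma \ref{l:count}]
\emph{Step 1: a uniform sampling inequality.}
Let $\mathcal N\subset\cF^\circ$ be a $\tau$-net in the supremum norm. Discretizing the coefficients of $P$ and the values of $\varphi$ at $O(zb/\tau)$ knots gives
\[
\ln|\mathcal N|\le C\Lambda^2\max(1,b/\ell)\le C\Lambda^2/\sqrt\epsilon\lesssim s^{-2}.
\]
Fix $e\in\mathcal N$. Let $X_t$ indicate that period $t$ explores a sound context in $J$ with a query satisfying $|Qe|\ge\tau_1$. Let $X_t'=X_t\mathbf 1\{|e(x_t,a_t)|>2s\}$. Each action of the query is played with probability at least $\frac12$. The conditional means given the past therefore satisfy $\bar X_t\le2\bar X'_t+\nu_J(s)$.

Apply Lemma \ref{l:facts}(ii) with $\vartheta=\ln|\mathcal N|+7\Lambda$. W.h.p., for all $e\in\mathcal N$ and all time intervals of the run,
\begin{equation}\label{e:sample}
\sum X_t\le8\sum X'_t+2n\nu_J(s)+10\vartheta .
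\end{equation}

\emph{Step 2: a finite-dimensional potential.}
Given $e\in\cF$ with its decomposition, let $\theta\in\mathbb R^N$ list the coefficients of $P$ and the vector $\varphi(a_J)$. Here $N=\Lambda+d+2\le2\Lambda$. Put $e_\theta=P(a)+\varphi(a_J)^\top\bar x$. Since $z\min(\ell,2b)\le2\tau$ and $\gamma zb=\tau$, every query satisfies
\begin{equation}\label{e:core}
|Qe-Qe_\theta|\le5\tau .
\end{equation}
Let $\cK$ be the set of vectors $\theta$ that arise from some $e\in\cF$ with $\|e\|_\cD\le1$. This set is convex, compact and symmetric, and it shrinks as data are added. It lies in $[-T,T]^N$ and always contains the ball of radius $T^{-2}$. Its volume can therefore halve only $O(N\Lambda)$ times.

\emph{Step 3: each block halves the volume.}
Let $B$ be the least integer above $N(8s^{-2}+2n\nu_J(s)+10\vartheta)$. Consider $B$ consecutive explorations of sound contexts in $J$. Let $\cK$ and $\cK'$ be the sets before and after this block, and suppose $\operatorname{vol}\cK'>\frac12\operatorname{vol}\cK$.

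Each query $Q$ in the block was unresolved, so (\ref{e:core}) gives $\max_{\cK}Qe_\theta\ge\epsilon/(2\Lambda)$. By Lemma \ref{l:facts}(iii), $\max_{\cK'}Qe_\theta\ge\epsilon/(4N\Lambda)$. Take $\theta_1,\dots,\theta_N\in\cK'$ from Lemma \ref{l:facts}(iv). Each query in the block then has an index $j$ with
\[
|Qe_{\theta_j}|\ge\frac{\epsilon}{4N^2\Lambda}\ge2\tau_1 .
\]
One index $j$ serves at least $B/N$ of these explorations.

Let $e^\dagger\in\cF$ give rise to $\theta_j$, with $\|e^\dagger\|_\cD\le1$ at the end of the block. Choose $e\in\mathcal N$ within $2\tau$ of $e^\dagger$. The queries served by $j$ have $|Qe|\ge2\tau_1-9\tau\ge\tau_1$, so $\sum X_t\ge B/N$ over the block. Whenever $X'_t=1$ we have $|e^\dagger(x_t,a_t)|>s$, so $\sum X'_t\le s^{-2}$. This contradicts (\ref{e:sample}).

Hence the total count is $O(N\Lambda B)\lesssim s^{-2}+n\nu_J(s)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:audit}]
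Draw in advance the contexts, coin flips and demand randomness of each run. Markets do not share data. So the run of an audit agrees, on its markets, with a hypothetical full run at the same bandwidth. This full run, the run being audited and the sample of kept contexts are independent.

Suppose the algorithm reaches $b=b^*$. Lemma \ref{l:accuracy} applies to this run and to all its audits. W.h.p.\ no kept context falls in an exceptional set, so $b^*$ is accepted. Thus the accepted bandwidth is at least $b^*$.

In a full run the unresolved set only shrinks. So in every period, the conditional probability of exploring a sound context is at least the final mass of unresolved sound contexts. By Lemma \ref{l:facts}(ii), this mass is w.h.p.\ $\tO(W/(n\epsilon))$ whenever $b\ge b^*$. Together with Lemma \ref{l:accuracy}, this settles the case where $b^*$ is accepted.

Now fix $b>b^*$ and consider its audit at $b'=b^*$. Let $F$ be the set of sound members that the run at $b$ resolves with error above $\epsilon$, and that the hypothetical full run at $b^*$ resolves with error at most $\epsilon/4$. If $b$ is accepted, the lost mass is at most $\cP(F)+\tO(W/(n\epsilon))$.

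Any kept context in $F$ causes rejection. If $\cP(F)\ge C\Lambda/n$, then w.h.p.\ the first arrival in $F$ occurs within $n$ periods. If $k(b^*)\cP(F)\ge C\Lambda(g+w)$, then w.h.p.\ it is among the first $k(b^*)$ members of the class to arrive. So w.h.p., acceptance of $b$ implies
\[
\cP(F)\le C\Lambda/n+\min\{g,\ \chi(g+w)\}.
\]
This also holds when $k(b^*)=0$, because then $\chi\ge1$. Considering $\chi\le\frac14$ and $\chi>\frac14$ separately shows that the minimum is at most $4\chi g+w/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:master}]
Note that $\bar R\ge\sqrt T$. Call a class \emph{minor} if $n\zeta^2\le\Lambda^{12}\bar R$. By (a), a minor class has $n\epsilon g\lesssim\bar R$.

In any other class, (a) gives $g\lesssim\epsilon/\ell^2$, and both (b) and Lemma \ref{l:audit} apply. Since $n\le T$ and $g\le1$,
\[
n\epsilon\chi g\lesssim\sqrt T\,g\max(1,\ell/b^*)\lesssim\sqrt T(1+\zeta/b^*)\lesssim\bar R .
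\]
So every class loses mass at most $\tO(\bar R/(n\epsilon))+w/4$. Unsound contexts were lost in earlier layers, which gives
\[
Z_\epsilon\le\tO\Big(\frac{\bar R}{n\epsilon}\Big)+\frac14\sum_{\epsilon'>\epsilon}Z_{\epsilon'} .
\]
Let $S=\sum_\epsilon\epsilon Z_\epsilon$. Multiply by $\epsilon$ and sum, using $\sum_{\epsilon<\epsilon'}\epsilon\le\epsilon'$. This yields $S\le\tO(\bar R/n)+S/4$, so $S\lesssim\bar R/n$. By (\ref{e:sound}), the policy produced by the stage has mean gap at most $5S+CT^{-1/2}\lesssim\bar R/n$.

The $O(n\Lambda^4)$ periods of a stage are of five kinds. For the first three we bound conditional expected gaps, and for the last two we count explorations.
\begin{enumerate}
\item Periods that play $\pi$ cost $\tO(\bar R)$ in total, by the bound for the previous stage. For $n=1$ this is trivial.
\item Explorations of unsound contexts cost at most $5S$ per period.
\item Explorations of sound contexts in a minor class cost at most $5\epsilon g\lesssim\bar R/n$ per period.
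\item In the other classes, all full runs have $b\ge b^*$. Their explorations of sound contexts cost $\tO(W)\lesssim\bar R$.
\item An audit involves at most $k(b')\max(b',\ell)/b'\le\sqrt T\epsilon$ bins. By Lemma \ref{l:count}, its explorations of sound contexts cost $\tO(\sqrt T\epsilon\cdot\epsilon^{-2}\cdot\epsilon)=\tO(\sqrt T)$.
\end{enumerate}
There are $O(\Lambda)$ stages, and the failure events contribute $O(1)$ to the expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iso}]
We check Proposition \ref{p:master} with $\bar R=T^{\rho_{\rm iso}(\beta)}+T^{1-\alpha/4}$.

For (a), it suffices to show $g\le C\epsilon/\ell^2$. This is trivial if $\ell<2\sqrt\epsilon$ or $\epsilon\ge c$. Otherwise $\diam A(x)>\ell/2$, and the bound follows from (\ref{e:sound}) and Assumption \ref{a:iso}. For small $\epsilon$ the prices involved lie in $[0,1]$, by Lemma \ref{l:facts}(v).

For (b), use (\ref{e:bstar}), (\ref{e:W}) and $\epsilon\ge\zeta^2\ge\bar R/T$. If $\beta\le2$, then $\epsilon\ge T^{-\beta/(2\beta+1)}$, and
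\[
W\lesssim\epsilon^{-1-1/\beta}\le T^{\frac{\beta+1}{2\beta+1}},\qquad
\frac{\sqrt T\zeta}{b^*}\lesssim\sqrt T\epsilon^{\frac12-\frac1\beta}\le T^{\frac{\beta+3}{4\beta+2}}\le T^{\frac{\beta+1}{2\beta+1}} .
\]
The last step uses $\beta\ge1$. If $\beta\ge2$, then $\zeta/b^*\lesssim1$ and $\zeta\ge T^{-(\beta-1)/(4\beta-3)}$. Hence $W\lesssim\zeta^{-2-1/(\beta-1)}\le T^{(2\beta-1)/(4\beta-3)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:shape}]
At the start of each layer, play $\pi$ for $n$ extra periods and let $n_\ell$ count the arrivals in class $\ell$. Switch permanently to the fallback if some class has
\[
\epsilon n_\ell>\Lambda^{k_0}(n\zeta^2+R_0),
\]
where $k_0$ is a large absolute constant.

Until a switch occurs, Lemma \ref{l:facts}(ii) gives condition (a) with $\bar R=R_0$. Condition (b) was checked in the previous proof without using isolation, and $R_0\ge\max\{T^{\rho_{\rm iso}(\beta)},T^{1-\alpha/4}\}$. The proof of Proposition \ref{p:master} applies to the layers completed before the switch, which gives (i).

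Under isolation, consider the version that never switches. By Proposition \ref{p:master}, w.h.p.\ $\epsilon n_\ell\lesssim n\epsilon(g+w)+1\lesssim n\zeta^2+R_0$, with a power of $\Lambda$ that does not depend on $k_0$. So for large $k_0$ there is w.h.p.\ no switch, which gives (ii).
\end{proof}

\subsection{Proofs under a continuous contextual effect}

\begin{proof}[Proof of Lemma \ref{l:isolation}]
(i) The claim is trivial if $\epsilon>c\ell$, so assume otherwise. If $a$ is $\epsilon$-optimal for $u$ and $a'$ is $\epsilon$-optimal for $u'$, adding the two optimality inequalities gives
\begin{equation}\label{e:mono}
(u'-u)(q(a)-q(a'))\le2\epsilon .
\end{equation}
Two net prices at distance at least $\ell$ lie on opposite sides of some cell of the grid of mesh $\ell/2$. The interval $I$ contains at most $2|I|/\ell$ cells. It therefore suffices to show that two indices $u<u'$ associated with the same cell satisfy $u'-u\le C\epsilon/\ell$.

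If $\iota=0$, choose $a\ge a'+\ell/2$ in (\ref{e:mono}). If $\iota=1$, choose $a'\ge a+\ell/2$. The inequality $R(u,a')\le R(u,a)+\epsilon$ then reads
\[
(u+a')(f(a)-f(a'))\ge(a'-a)f(a)-\epsilon .
\]
By Lemma \ref{l:facts}(v), $f(a)\ge1/(8L)$ and $0<u+a'\le3$. So $f(a)-f(a')\ge c\ell$, and (\ref{e:mono}) applies again.

Along a line $x_0+tv$ the index equals $\mu^\top x_0+t$. Taking $I=[-2,2]$ gives the last assertion.

(ii) We may assume that $\epsilon$ is small. Comparing $a_i$ with $a_i\pm\sqrt\epsilon$ gives $|\partial_aR(u_i,a_i)|\le C\sqrt\epsilon$. Since $\partial_aR$ is Lipschitz in $a$ on bounded sets, subtraction yields
\[
|u_1-u_2|\,|q'(a_1)|\le C(|a_1-a_2|+\sqrt\epsilon).
\]
If $\iota=0$, then $q'=1$. If $\iota=1$, then $\partial_aR=f(a)+(u+a)f'(a)$, and Lemma \ref{l:facts}(v) gives $|f'(a_1)|\ge c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:spread}]
Here $z=\tau/\ell$ and $\gamma=\ell/b$. Fix $e=P+\varphi^\top\bar x\in\cF^\circ$, and let $E$ be the set of contexts in the definition of $\nu_J(s)$. A query $Q_a$ cannot qualify, since it would have $|Q_ae|\le2\gamma s\le4\tau<\tau_1$. So each $x\in E$ has active actions $a,a'$ with
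\[
|e(x,a)|\le2s,\qquad|e(x,a')|\le2s,\qquad|P(a)-P(a')|\ge\tau_1-2\tau\ge\tau_1/2 .
\]
Between $a$ and $a'$ there is a subinterval on which $P$ passes from $P(a)$ to $P(a')$ while staying between these values. The mean value theorem on this subinterval gives a point $\bar a=\bar a(x)$ with
\[
|P'(\bar a)|\ge\eta:=\frac{\tau_1}{2\ell}=\frac{\Lambda z}{64},\qquad|e(x,\bar a)|\le2s+2\tau\le3s .
\]

The set $J\cap\{|P'|\ge\eta\}$ consists of at most $2\Lambda$ intervals. Fix one of them and a line $x_0+tv$. Let $x_1,x_2\in E$ lie on this line, with $\bar a_1,\bar a_2$ in this interval. Since $P'$ has constant sign there,
\[
\eta|\bar a_1-\bar a_2|\le|P(\bar a_1)-P(\bar a_2)|\le6s+z\big(2|\bar a_1-\bar a_2|+\|x_1-x_2\|\big).
\]
The active actions of $x_i$ are $5\epsilon$-optimal, and their net prices lie within $\ell+\delta\le2\ell$ of $\bar a_i$. Lemma \ref{l:isolation}(ii) therefore gives
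\[
\|x_1-x_2\|\le D|u_1-u_2|\le C(|\bar a_1-\bar a_2|+\ell).
\]
Since $z/\eta=64/\Lambda$ is small, these two displays imply $|\bar a_1-\bar a_2|\le C\ell s/\tau$.

Thus the active net prices of all such contexts lie in one interval $I$ of length $C\ell s/\tau$. Their indices have Lebesgue measure at most $C|I|\epsilon/\ell^2\lesssim s/\ell$. This follows from Lemma \ref{l:isolation}(i) if $\ell\ge2\sqrt\epsilon$, because then $\diam A(x)>\ell/2$. It follows from Lemma \ref{l:isolation}(ii) otherwise. Summing over the $2\Lambda$ intervals and applying Assumption \ref{a:con} gives $\cP(E)\lesssim s/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:con}]
Isolation holds by Lemma \ref{l:isolation}, so Theorem \ref{thm:iso} covers $\beta\le2$. An instance with $\beta>3$ is also an instance with $\beta=3$. So let $2\le\beta\le3$ and $\bar R=T^{(\beta+1)/(3\beta-1)}$. Condition (a) and the bound $\zeta/b^*\lesssim1$ hold as before.

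Consider a class with $T\zeta^2>\Lambda^{12}\bar R$. It has $\ell\ge\zeta\ge\delta$. We claim that
\[
W=\sqrt T+\frac{\sqrt{T\zeta}}{b^*}+\frac1{\zeta (b^*)^2}
\]
is a cost bound. If $b^*\le\ell$, this follows from (\ref{e:W}) and $\epsilon=\zeta\ell$.

Otherwise take $b\ge b^*>\ell$. There are $O(1)$ bins that are not interior, and each costs $\tO(1/\epsilon)=\tO(\sqrt T)$. For an interior bin, put $s_0=(T\zeta)^{-1/2}$. If $s_0\le2\tau$, the bin costs $\tO(1/\epsilon)=\tO(\sqrt{T\zeta})$. If $s_0>2\tau$, apply Lemmas \ref{l:count} and \ref{l:spread} with $s=\min(s_0,2\tau b/\ell)\le\sqrt\epsilon$. Up to logarithmic factors, the bin costs
\[
\frac\epsilon{s^2}+\frac{n\epsilon s}\ell\lesssim\frac1s+T\zeta s\lesssim\sqrt{T\zeta}+\frac1{\zeta b}.
\]
Summing over $O(1/b)$ bins proves the claim.

Finally, $\zeta\ge T^{-(\beta-1)/(3\beta-1)}$, so (\ref{e:bstar}) gives
\[
W\lesssim\sqrt T\,\zeta^{-\frac{3-\beta}{2\beta-2}}+\zeta^{-\frac{\beta+1}{\beta-1}}\lesssim T^{\frac{\beta+1}{3\beta-1}} .
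\]
Proposition \ref{p:master} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Demand is Bernoulli throughout. The index is a multiple of the first feature, and the other features are independent and irrelevant. We use the chain rule for the Kullback--Leibler divergence (KL) and Pinsker's inequality. In Steps 1--3 the vector $\mu$ is known, so we work with net prices.

\emph{Step 1: a base curve with curvature $\kappa$.}
Take a smooth nonincreasing $f_0$ with $f_0'<0$ on $[0.2,0.8]$. Require $af_0(a)=\frac14$ on $[0.4,0.6]$, and $af_0(a)<\frac14$ elsewhere in $[0,1]$. If $\iota=0$, let $f_0$ take values in $[0.1,0.9]$. If $\iota=1$, let $f_0=1$ below $0.1$ and $f_0=0$ above $0.9$.

Take a smooth $\phi\ge0$, supported in $[0.2,0.8]$ and equal to $(a-\frac12)^2$ on $[0.3,0.7]$. For $\kappa$ at most a small constant $\kappa_0$, put $f=f_0\cdot(1-\kappa\phi)$. On $[0.4,0.6]$,
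\[
R(u,a)=\tfrac14-\tfrac\kappa4\big(a-\tfrac12\big)^2+uq(a),\qquad|q'|\asymp1,\quad|q''|\le C .
\]
At all other feasible net prices, $af(a)\le\frac14-\frac\kappa{400}$. Hence the following hold for $|u|\le c_0\kappa$, with $c_0$ small.
\begin{itemize}
\item The optimal net price $a^0(u)$ is unique and lies in $[0.45,0.55]$.
\item We have $|da^0/du|\asymp1/\kappa$. So the range of $a^0$ contains an interval $I_0$ of constant length.
\item The gap is at least $c\kappa(a-a^0(u))^2$ everywhere, and at most $C\kappa(a-a^0(u))^2$ on $[0.4,0.6]$.
\end{itemize}

\emph{Step 2: continuous effect, $1\le\beta\le3$.}
Let $u$ be uniform on $[-0.1,0.1]$. For a small width $b$, set
\[
\epsilon=c_1b^\beta,\qquad k=1+\lceil b^{\beta/2-1}\rceil,\qquad\ell=kb,\qquad\kappa=c_2\epsilon/\ell^2\asymp\min(1,b^{\beta-2}).
\]
Place $K\asymp1/\ell$ blocks of length $\ell$ in $I_0$, at distance $C_1\ell$ from each other. Split each block into $k\ge2$ cells of length $b$. Independently for each block, do nothing with probability $\frac12$. Otherwise choose a uniform cell and add to $f$ a fixed smooth nonnegative bump, rescaled to that cell and to height $\epsilon$. For small $c_1$, all the resulting curves are nonincreasing and satisfy Assumption \ref{a:smooth} with a common $L$.

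Let $U_j$ be the set of $u\in[-c_0\kappa,c_0\kappa]$ with $a^0(u)$ in block $j$. It has probability of order $\kappa\ell$. Suppose block $j$ has a bump and $u\in U_j$. For small $c_2$, the peak of the bump beats the optimal base revenue by at least $\epsilon/5$. For large $C_1$, no net price outside the bump's cell beats the optimal base revenue. So missing that cell costs at least $\epsilon/5$.

Suppose the Bayes regret is at most $T\kappa\epsilon$, since otherwise the bound below already holds. If $|u|\ge C\kappa$, every net price in a block has gap at least $\epsilon$, by comparison with $0.4$ or $0.6$. The expected number of periods played in the blocks is therefore at most $CT\kappa$. For at least half of the blocks $j$, the expected number of plays in $j$, given that $j$ has no bump, is at most $CT\kappa/K$.

Fix such a block. Let $\mathbb P_0$ be the law of the history given that it has no bump, and $\mathbb P_i$ the law given a bump in cell $i$. The chain rule and the convexity of KL give
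\[
\frac1k\sum_{i=1}^k\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{C\epsilon^2T\kappa}{Kk}\le CT\kappa\epsilon^2b .
\]
Choose $b$ so that the right side is a small constant. The average total variation distance is then at most $\frac14$. The index $u_t$ is independent of the past. So given $u_t\in U_j$ and a bump in block $j$, the policy plays the correct cell with probability at most $\frac1k+\frac14\le\frac34$.

The Bayes regret is therefore at least $cT\kappa\epsilon\asymp b^{-\beta-1}$. Our choice gives $b\asymp T^{-1/\max(2\beta+1,\,3\beta-1)}$, so this has order $T^{\rho_{\rm con}(\beta)}$. By Lemma \ref{l:isolation}, the same instances prove the bound under isolation for $\beta\le2$.

\emph{Step 3: isolation, $\beta\ge2$.}
For the valuation model this rate is due to \cite{FHLXZ}; the following argument covers both models. Take $\kappa=\kappa_0$ and $K\asymp1/b$ points $a_j\in I_0$ with spacing $2b$. Let $u$ be uniform on the indices $u_j$ with $a^0(u_j)=a_j$. Let $\psi$ be smooth and supported in $(-1,1)$, with $\psi(0)=0$ and $\psi'(0)=1$. Add to $f$ the terms
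\[
\pm\zeta b\,\psi((a-a_j)/b),\qquad\zeta=c_1b^{\beta-1},
\]
with independent uniform signs. For small $c_1$, monotonicity and quadratic growth persist, so isolation holds. The optimum for $u_j$ moves by order $\zeta$ in the direction of sign $j$.

Flipping sign $j$ changes mean demand by at most $C\zeta|a-a_j|\mathbf 1\{|a-a_j|\le b\}$. The sum over $j$ of the corresponding divergences is at most
\[
C\zeta^2\,\E\sum_t(a_t-a^0(u_t))^2\le C\zeta^2\big(\E[Reg(T)]+T\zeta^2\big).
\]
Choose $b\asymp T^{-1/(4\beta-3)}$ so that $T\zeta^4b$ is a small constant. If the Bayes regret is at most $T\zeta^2$, the average divergence is small. In each period the policy is then on the wrong side of $a^0(u_t)$ with probability at least $\frac14$, which costs $c\zeta^2$. In either case the regret is at least $cT\zeta^2\asymp T^{(2\beta-1)/(4\beta-3)}$.

\emph{Step 4: continuous effect, $\beta\ge3$.}
We use the uninformative-price argument of \cite{BR}. Let $u$ be uniform on a short interval around $0$, and let mean demand be $F(p-u)$. If $\iota=0$, take $F(a)=0.8-0.6a$ on the relevant range, which is an additive model. If $\iota=1$, take a smooth survival function of a law on $[0.1,0.9]$, with $F(a)=1-a$ near $\frac12$ and $aF(a)<\frac14$ for $a\ne\frac12$. In both cases the optimal price is $p_0(u)=\bar p+u/2$ for a constant $\bar p$, and gaps grow quadratically.

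Let $h=T^{-1/4}$. The alternative mean demand
\[
F\big(p-u-h(p-p_0(u))\big)=F\big((1-h)p-(1-h/2)u+h\bar p\big)
\]
belongs to the same model. Its revenue has derivative of order $h$ at $p_0(u)$. So at every context and price, the two gaps sum to at least $ch^2$.

The one-period divergence from the base to the alternative is at most $Ch^2(p-p_0(u))^2$. This is clear if $\iota=0$. If $\iota=1$ and $p\ge p_0(u)$, the two purchase probabilities satisfy $q_0\le q_1\le1-c$. The divergence is then at most
\[
\frac{(q_1-q_0)^2}{q_1(1-q_1)}\le C(\sqrt{q_1}-\sqrt{q_0})^2 ,
\]
and $\sqrt F$ is Lipschitz because $F\ge0$ has a bounded second derivative on $\mathbb R$. For $p<p_0(u)$, use $1-F$ instead.

The total divergence is thus at most $Ch^2$ times the base regret. Either that regret exceeds $c\sqrt T$, or the total variation distance is at most $\frac12$. In the second case the two regrets sum to at least $cTh^2=c\sqrt T$. \qed

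\section{Related Material}

\begin{lemma}\label{l:facts}
The following standard facts hold.
\begin{itemize}
\item[(i)] The two sides of (\ref{e:dual}) are equal.
\item[(ii)] Let $X_t\in\{0,1\}$ be adapted, with conditional means $\bar X_t$. Over a fixed time interval, with probability at least $1-2e^{-\vartheta}$, both $\sum X_t\le2\sum\bar X_t+2\vartheta$ and $\sum\bar X_t\le2\sum X_t+2\vartheta$.
\item[(iii)] Let $\cK'\subset\cK$ be symmetric convex bodies in $\mathbb R^N$ with $\operatorname{vol}\cK'>\frac12\operatorname{vol}\cK$. Then $\max_{\cK'}l\ge\frac1{2N}\max_\cK l$ for every linear functional $l$.
\item[(iv)] Every symmetric convex body in $\mathbb R^N$ contains $N$ points such that each of its points is a linear combination of them with coefficients in $[-1,1]$.
\item[(v)] In the valuation model, a price with gap at most $1/(8L)$ lies in $(0,1)$ and has purchase probability at least $1/(8L)$.
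\end{itemize}
\end{lemma}

\begin{proof}
(i) The vectors $(Qe,(e(x_i,a_i))_i)$ with $e\in\cF$ form a compact, convex and symmetric set. So we may drop the absolute value and exchange the minimum and the maximum. The infimum of $\|\omega\|-\sum_i\omega_ie(x_i,a_i)$ over $\omega$ is $0$ if $\|e\|_\cD\le1$, and $-\infty$ otherwise. The minimum in (\ref{e:dual}) is attained because its objective is continuous and at least $\|\omega\|$.

(ii) Apply Markov's inequality to the supermartingales $\exp\sum(X_t-2\bar X_t)$ and $\exp\sum(\frac12\bar X_t-X_t)$.

(iii) Let $l\ne0$ attain its maximum over $\cK$ at $\theta^*$, and let $t=1/(2N)$. The set $t\theta^*+(1-t)(\cK\cap\{l\ge0\})$ and its reflection lie in $\cK\cap\{|l|\ge t\,l(\theta^*)\}$. Together they have volume $(1-t)^N\operatorname{vol}\cK\ge\frac12\operatorname{vol}\cK$, so $\cK'$ meets one of them.

(iv) Choose $N$ points that maximize the absolute determinant, and use Cramer's rule \cite{AK}.

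(v) Since $f(-u)=1$ and $f$ is $L$-Lipschitz, the price $1/(2L)$ earns at least $1/(4L)$. The given price therefore earns at least $1/(8L)$, while prices outside $(0,1)$ earn at most zero.
\end{proof}

\end{document}
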